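# Gaussian Kernel Bandwidth Paths in Nearly Cubic Time under Response Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

To choose the bandwidth of a kernel machine one would like to know its solution for every bandwidth. The known path algorithm with a guarantee retrains the machine $O(1/\varepsilon)$ times to reach error $\varepsilon$. We show that on noisy data the dependence on $\varepsilon$ can be made polylogarithmic. We consider Gaussian kernel machines with squared-norm regularizer, no free offset, and the absolute, quantile or hinge loss. The $n$ points in $\mathbb R^d$ are arbitrary. The responses (for the hinge loss, the margin targets) are independent, with bounded densities and bounded mean absolute value. For a fixed regularization parameter, noise level and bandwidth interval, we compute the entire path, with probability $0.99$, in $O(n^2d)+\sqrt d\,n^3\operatorname{polylog}(nd/\varepsilon)$ real arithmetic operations. Up to the factor $\sqrt d$ and logarithms, this is the cost of forming one kernel matrix and computing its Cholesky factorization. The bound does not depend on the condition number of the matrix. Within the same bound we find a bandwidth whose mean absolute error on up to $n$ validation points is globally optimal up to $\varepsilon$. The main tool is a locality theorem: on a parameter interval of length $h$, only an expected fraction of order $h^{2/3}$ of the points ever change their support vector status.

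## 1. Introduction

Training a kernel machine for all values of a kernel hyperparameter $t$ means solving the parameterized problem

$$\min_{f\in\mathcal H_t}\ \frac12\|f\|_{\mathcal H_t}^2+\sum_{i=1}^n L_i\big(y_i-f(x_i)\big) \tag{1}$$

along an interval $[t_{\min},t_{\max}]\subset(0,\infty)$. Here $x_i\in\mathbb R^d$, and $\mathcal H_t$ is the reproducing kernel Hilbert space of $k_t(x,x')=\exp(-t\|x-x'\|_2^2)$. We consider losses

$$L_i(r)=\max\{l_ir,\,u_ir\},\qquad l_i\le 0\le u_i,\quad u_i-l_i=c,$$

where $c>0$ is the regularization parameter. They include the absolute, quantile and hinge losses. An *$\varepsilon$-approximate solution path* assigns to every $t$ a function whose objective value is within $\varepsilon$ of the optimum. We ask how much work it takes, in total, to compute such a path.

The points and the losses are arbitrary and fixed. Our assumption concerns the responses.

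**Assumption (N).** The responses $y_1,\dots,y_n$ are independent, each has a density bounded by $1/\sigma$, and $\mathbb E\|y\|_1\le nY$.

For example, (N) holds for an arbitrary bounded signal observed with Gaussian noise. Our bounds involve the quantity

$$\Gamma=\sqrt{\frac Y\sigma\Big(1+\frac c\sigma\Big)}.$$

The density bound forces $Y\ge\sigma/4$, so $\Gamma\ge1/2$.

Throughout, $\beta\in(0,1)$ is a fixed failure probability, and the constants in the $O$-notation depend only on $\beta$. The algorithms are given $\sigma$ and $Y$. We count exact operations on real numbers, including evaluations of $\exp$ and $\log$.

**Related work and contributions.** Path algorithms became popular because the whole regularization path often costs about as much as one fit. This was observed for the LASSO (Efron et al., 2004), for support vector machines (Hastie et al., 2004) and for kernel quantile regression (Li et al., 2007). In the worst case, regularization paths are exponentially long (Gärtner et al., 2012; Mairal & Yu, 2012), but $O(1/\sqrt\varepsilon)$ solutions approximate them (Giesen et al., 2012; see also Ndiaye et al., 2019). Polylogarithmic dependence on $\varepsilon$ is known for paths that are analytic (Dong et al., 2024), which the paths of (1) generally are not. In the smoothed model of Spielman & Teng (2004), the LASSO path has polynomial length when the design matrix is perturbed (Li & Singer, 2018; Sharma, 2026).

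Kernel hyperparameter paths are harder, since the whole kernel matrix changes with $t$ and the path is nonlinear between breakpoints. The exact algorithm of Wang et al. (2007) repeatedly inverts kernel submatrices, and we know of no bound on its total running time. The closest earlier work, and our starting point, is by Giesen, Laue and Wieschollek (2014). They compute an $\varepsilon$-approximate path from $O(1/\varepsilon)$ complete trainings, with a data dependent constant. They point out that this matches a lower bound of Giesen et al. (2010) for general parameterized convex problems.

That lower bound concerns worst-case instances. We show in Theorem 3 that under (N), with probability $1-\beta$, an $\varepsilon$-approximate path for (1) can be computed in

$$O(n^2d)+\tilde O(R\,\Gamma\,n^3)\ \text{ operations},\qquad R=1+\sqrt d\,\log\frac{t_{\max}}{t_{\min}}.$$

Here $\tilde O$ hides powers of $\log(2+n+R+c+1/c+Y+1/\sigma+1/\varepsilon)$. For fixed $\sigma$ and $Y$ and for $c=O(1/n)$, the $n^3$ improves to $n^2$. Under the same assumption, the method also handles regularization paths (Corollary 1) and minimizes the validation error globally (Corollary 2). We do not cover unperturbed $\pm1$ margins, an unregularized offset, or an $\ell_1$ regularizer.

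For fixed $R$ and $\Gamma$, our path has $\tilde O(n^{3/2})$ pieces. Inverting a matrix for each piece would cost $n^{9/2}$, and rank-one updates would cost $n^{7/2}$. The cubic bound comes from Theorem 1, which shows that nearby breakpoints involve few distinct points.

Several of our tools are borrowed. We describe solutions by the normal map of Robinson (1992). Thresholds that are independent of one random coefficient appear in Beier & Vöcking (2006), and Lemma 2 is an analogue of the estimate of Minami (1996) for random operators. The chaining step is the one from Kolmogorov's continuity criterion. Block updates of a basis go back at least to Bisschop & Meeraus (1977). Multilevel lazy updates and truncated power series are used in dynamic matrix algorithms (van den Brand et al., 2019; Sankowski, 2005), and our indexing is that of Fenwick (1994). Spectral comparisons of kernel matrices through their Fourier representation appear in Avron et al. (2017) and Meyer & Musco (2020).

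## 2. Duality and locality of solution paths

We first fix our notation for the dual problem, and then bound how many points take part in the changes of its solution.

**Duality gap.** Let $K$ be the kernel matrix and $Q=\prod_i[l_i,u_i]$. The dual of (1) is to maximize $y^T\alpha-\frac12\alpha^TK\alpha$ over $Q$. By weak duality, the suboptimality of $f_\alpha=\sum_i\alpha_ik_t(x_i,\cdot)$ for $\alpha\in Q$ is at most the duality gap

$$g(\alpha)=\sum_i\big(L_i(\tilde r_i)-\alpha_i\tilde r_i\big),\qquad \tilde r=y-K\alpha. \tag{2}$$

**Windows.** We will add a small ridge $\delta\in(0,1]$ to $K$ and cut the parameter interval into parts of the following kind. A *window* is an $n\times n$ matrix function $M(s)$, holomorphic near the disc $|s|\le2$, such that

1. for $s\in[0,1]$, the matrix $M(s)$ is real symmetric, $M(s)\succeq\delta I$ and $M_{ii}(s)\le2$, and
2. $\|M(0)^{-1/2}M(s)M(0)^{-1/2}-I\|_2\le\frac12$ for all complex $|s|\le2$.

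For $s\in[0,1]$ write $|a|_s^2=a^*M(s)a$. By Cauchy's estimate, the derivative of the matrix in Condition 2 has norm at most $\frac12$ on $[0,1]$. Moreover $M(0)\preceq2M(s)$ there. Hence

$$\big|a^T(M(s')-M(s))b\big|\le|s-s'|\cdot|a|_{s'}\,|b|_s\qquad(s,s'\in[0,1]). \tag{3}$$

**Patterns.** Fix a window. Let $\alpha(s)$ minimize $\frac12\alpha^TM(s)\alpha-y^T\alpha$ over $Q$, and put

$$r(s)=y-M(s)\alpha(s),\qquad v(s)=\alpha(s)+r(s).$$

Optimality means that $(a-\alpha_i)r_i\le0$ for all $i$ and all $a\in[l_i,u_i]$. Equivalently $\alpha=[v]$, where $[\,\cdot\,]$ denotes the projection onto $Q$. Thus $v$ is the unique solution of

$$M[v]+v-[v]=y. \tag{4}$$

The *status* of index $i$ is *lower* if $v_i\le l_i$, *upper* if $v_i\ge u_i$, and *free* otherwise. The list of all statuses is the *pattern* of $v$. The *slack* of $i$ is $\min\{|v_i-l_i|,|v_i-u_i|\}$.

For two parameters $s,s'\in[0,1]$, let $\Delta$ denote the value at $s'$ minus the value at $s$, and put $E_i=\Delta\alpha_i\,\Delta r_i$.

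**Lemma 1.** *Let $h=|s-s'|$. Then $E_i\ge0$ for all $i$, and*

$$\sum_iE_i\le\frac{h^2c\|y\|_1}{4},\qquad|\Delta r_i|\le3h\sqrt{c\|y\|_1},\qquad|\Delta\alpha_i|\le h\sqrt{c\|y\|_1/\delta}.$$

*Proof.* Adding the optimality conditions at $s$ and $s'$ gives $E_i\ge0$. Let $\alpha=\alpha(s)$. The condition with $a=0$ gives $\alpha^Tr(s)\ge0$, so $|\alpha|_s^2\le\alpha^Ty\le c\|y\|_1$. We have

$$\Delta r=-M(s')\Delta\alpha-(M(s')-M(s))\alpha .$$

Multiplying by $\Delta\alpha^T$ and using (3) yields

$$\sum_iE_i+|\Delta\alpha|_{s'}^2\le h\,|\Delta\alpha|_{s'}\,|\alpha|_s.$$

Therefore $\sum_iE_i\le h^2|\alpha|_s^2/4$ and $|\Delta\alpha|_{s'}\le h|\alpha|_s$, which give the first and third bounds. Multiplying instead by the unit vector $e_i^T$, which has $|e_i|_{s'}\le\sqrt2$, gives $|\Delta r_i|\le2\sqrt2\,h|\alpha|_s$. □

Conversely, a change of status makes $E_i$ large. Put $\mu=\min\{c,\sigma\}$, so that $cY/(\sigma\mu)\le\Gamma^2$. Suppose that $v_i(s)$ and $v_i(s')$ lie on opposite sides of $u_i$, or of $l_i$, at distances at least $\sigma p$ and $\sigma p'$ from it, where $p,p'\in[0,1]$. Then

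$$E_i\ge\sigma\mu\,pp'. \tag{5}$$

Indeed, $|\Delta r_i|$ is at least the distance on the outer side, and $|\Delta\alpha_i|$ is the minimum of $c$ and the distance on the inner side.

**Lemma 2.** *Assume (N). For every $s\in[0,1]$, every index set $S$ and every Borel set $X\subseteq\mathbb R^S$,*

$$\Pr[v_S(s)\in X]\le(2/\sigma)^{|S|}\operatorname{vol}(X).$$

*In particular, $k$ given indices all have slack at most $a$ with probability at most $(8a/\sigma)^k$.*

*Proof.* Condition on the responses outside $S$. For $a\in\mathbb R^S$ let

$$\varphi(a)=\min\Big\{\tfrac12\alpha^TM\alpha-\sum_{j\notin S}y_j\alpha_j\ :\ \alpha_S=a,\ \ \alpha_j\in[l_j,u_j]\text{ for }j\notin S\Big\}.$$

This function is strictly convex. The function $\varphi(a)-\frac12a^TM_{SS}a$ is concave, being a minimum of affine functions. So $\varphi$ has a Lipschitz gradient, which equals $(M\alpha)_S$ at the unique minimizer. By (4),

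$$y_S=\Psi(v_S),\qquad\text{where }\ \Psi(w)=\nabla\varphi([w])+w-[w]. \tag{6}$$

The map $\Psi$ is Lipschitz and does not depend on $y_S$.

Consider the region of all $w$ with a given pattern, and let $F\subseteq S$ be its free set. On this region the Jacobian of $\Psi$ is block triangular almost everywhere. Its diagonal blocks are an identity matrix and the Hessian $H$ of $\varphi$ as a function of the coordinates in $F$ alone. Since $0\preceq H\preceq M_{FF}$, Hadamard's inequality gives $0\le\det H\le2^{|F|}$. By the area formula, $\operatorname{vol}\Psi(X)\le2^{|S|}\operatorname{vol}X$.

Finally, $v_S\in X$ implies $y_S\in\Psi(X)$, and $y_S$ has density at most $\sigma^{-|S|}$. □

**Locality.** Consider the grid $s_j=j\eta$, $0\le j\le2^J$, with $\eta=2^{-J}$. We call $[s_j,s_{j+1}]$ a *step*. An index *moves* in a step if its status differs at the two ends. Let $N$ be the total number of moves. For a dyadic interval $I$ of length at least $\eta$, let $m(I)$ be the number of distinct indices that move in some step inside $I$.

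Put $\bar Y=4Y/\beta$, and let $\mathcal Y$ be the event $\|y\|_1\le n\bar Y$. It has probability at least $1-\beta/4$.

**Theorem 1.** *Assume (N). The following statements hold for every window, with constants independent of $\delta$ and $J$.*

1. *Every dyadic interval $I$ of length $h\ge\eta$ satisfies $\mathbb E\,m(I)=O\big(n(\Gamma h)^{2/3}\big)$.*
2. *$\mathbb E[N\mathbf 1_{\mathcal Y}]=O\big(n\sqrt{cnY}/\sigma\big)=O(\Gamma n^{3/2})$.*
3. *Let $k_0\ge1$ be an integer. On $\mathcal Y$, outside an event of probability at most $2^{J+2-k_0}$, the patterns at any two grid points at distance $h$ differ in $O\big(k_0+n(\Gamma h)^{2/3}\big)$ indices.*

*Proof.* *Part 1.* We count the indices that enter or leave the upper status. The lower status is symmetric.

Use (6) with $S=\{i\}$, and write $\Psi_s$ for the map at parameter $s$. It is strictly increasing and $2$-Lipschitz. The threshold $\theta_i(s)=\Psi_s(u_i)$ does not depend on $y_i$, and

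$$v_i(s)\ge u_i\iff y_i\ge\theta_i(s),\qquad|v_i(s)-u_i|\ge\tfrac12|y_i-\theta_i(s)|.$$

Let $\Phi_i$ be the distribution function of $y_i$, and put $U_i(s)=\Phi_i(\theta_i(s))$. The variable $\xi=\Phi_i(y_i)$ is uniform on $[0,1]$ and independent of the whole process $U_i$.

Suppose that $\xi$ lies strictly between $U_i(s)$ and $U_i(s')$. Then $y_i$ lies between the two thresholds. Since $\Phi_i$ is $1/\sigma$-Lipschitz, (5) applies with $p=|\xi-U_i(s)|/2$ and $p'=|\xi-U_i(s')|/2$. Integrating over $\xi$ gives

$$\mathbb E\big[E_i\mid (y_j)_{j\ne i}\big]\ge\frac{\sigma\mu}{24}\,|U_i(s)-U_i(s')|^3.$$

Summing over $i$ and applying Lemma 1, we obtain

$$\sum_i\mathbb E\,|U_i(s)-U_i(s')|^3\le6n\Gamma^2|s-s'|^2. \tag{7}$$

Let $X_{ik}$ be the largest absolute increment of $U_i$ across one of the $2^k$ dyadic subintervals of $I$ of length $2^{-k}h$. Bounding the maximum by a sum, (7) gives

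$$\sum_i\mathbb E X_{ik}^3\le6n\Gamma^2h^2\,2^{-k}.$$

Every grid point of $I$ is reached from the left end of $I$ by crossing at most one dyadic interval of each length. So the oscillation $o_i$ of $U_i$ over these grid points is at most $2\sum_{k\ge0}X_{ik}$. By Minkowski's inequality,

$$\Big(\sum_i\mathbb E\,o_i^3\Big)^{1/3}\le2\,(6n\Gamma^2h^2)^{1/3}\sum_{k\ge0}2^{-k/3}.$$

Given the other responses, index $i$ enters or leaves the upper status inside $I$ with probability at most $o_i$. Hölder's inequality now gives

$$\sum_i\mathbb E\,o_i\le n^{2/3}\Big(\sum_i\mathbb E\,o_i^3\Big)^{1/3}=O\big(n(\Gamma h)^{2/3}\big).$$

*Part 2.* If $i$ moves in a step, then it is not free at one of the two ends. Its slack at that end is $|r_i|\le|\Delta r_i|$. On $\mathcal Y$ this is at most $3\eta\sqrt{cn\bar Y}$ by Lemma 1. By Lemma 2, such a slack occurs at one of the two ends with probability at most $48\eta\sqrt{cn\bar Y}/\sigma$. Now sum over the $n$ indices and the $1/\eta$ steps.

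*Part 3.* By Lemma 2, the probability that at least $k$ indices have slack at most $\sigma k/(44n)$ at a given grid point is at most

$$\binom nk\Big(\frac{8k}{44n}\Big)^k\le2^{-k}.$$

Outside an event of probability at most $2^{J+2-k_0}$, this happens for no grid point and no $k\ge k_0$.

Suppose then that two patterns differ in $w\ge4k_0$ indices, and put $k=\lfloor w/4\rfloor$. At least $2k$ of these indices have slack greater than $\sigma k/(44n)$ at both grid points. By (5) and Lemma 1,

$$2k\,\sigma\mu\Big(\frac k{44n}\Big)^2\le\frac{h^2cn\bar Y}4.$$

Hence $k^3=O(n^3\Gamma^2h^2)$. □

## 3. Path tracking algorithm

A *chain* is a sequence of $Z$ windows with the same $\delta$. The first window starts at a diagonal matrix, and every other window starts at the matrix $M(1)$ of its predecessor. We require that the first $q$ Taylor coefficients of each window at $0$ can be computed in $n^2\operatorname{poly}(q)$ operations. Put

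$$T=\min\Big\{\Gamma n^3,\ \ n^2\Big(1+\frac{cn}\sigma\Big)\Big(1+\frac{\sqrt{cnY}}\sigma\Big)\Big\}.$$

In this section $\tilde O$ hides powers of $\Lambda=\log(2+n+Z+c+1/c+Y+1/\sigma+1/\delta+1/\zeta)$.

**Theorem 2.** *There is a deterministic algorithm that, given a chain and $\zeta>0$, either reports failure or returns for every window a piecewise polynomial function $\tilde v$ of degree $O(\Lambda)$ with*

$$\|\tilde v(s)-v(s)\|_\infty\le\zeta\qquad\text{for all }s\in[0,1].$$

*Under (N), with probability at least $1-\beta$, it does not fail, returns $O(Z\Gamma n^{3/2})$ pieces, and uses $\tilde O(ZT)$ operations.*

The rest of this section describes the algorithm and proves the theorem. The algorithm fails at once if $\|y\|_1>n\bar Y$, so we assume that $\mathcal Y$ holds.

**Basic solutions.** Let $P$ be a pattern with free set $F$. Let $a^P$ have entries $l_i$, $0$ and $u_i$ at the lower, free and upper indices, respectively. Let $B_P(s)$ be the matrix whose $i$-th column is $M(s)e_i$ for $i\in F$ and $e_i$ otherwise. On vectors with pattern $P$, the left side of (4) equals $B_P(v-a^P)+Ma^P$. We therefore define

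$$b^P=B_P^{-1}(y-Ma^P),\qquad v^P=a^P+b^P.$$

If $P$ is the pattern of $v(s)$, then $v^P(s)=v(s)$. Let $\alpha^P$ agree with $v^P$ on $F$ and with $a^P$ elsewhere. Then

$$\alpha^P_F=M_{FF}^{-1}(y-Ma^P)_F,\qquad v^P=\alpha^P+y-M\alpha^P.$$

On the disc $|s|\le2$, the window conditions give $\|M(s)\|_2\le3n$ and $\operatorname{Re}\,a^*M(s)a\ge\frac\delta2\|a\|_2^2$. Hence $\|M_{FF}(s)^{-1}\|_2\le2/\delta$. So $\alpha^P$ and $v^P$ are holomorphic on the disc, with $\|\alpha^P\|_2\le7n^{3/2}(c+\bar Y)/\delta$, and

$$\|\alpha^P\|_1,\ \|v^P\|_2\ \le\ A:=30n^3(c+\bar Y)/\delta .$$

Let $p^P$ be the Taylor polynomial of $v^P$ at $0$ of degree less than $q$. By Cauchy's estimates, on $[0,1]$ the function $v^P$ is $A$-Lipschitz and $\|p^P-v^P\|_2\le2^{1-q}A$. By Lemma 1, every coordinate of the true path $v$ is also $A$-Lipschitz.

**Choice of parameters.** Let $\mathcal G$ be the event that $\mathcal Y$ holds and that, in every window,

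- (G1) all slacks at all grid points exceed $\tau$;
- (G2) at each grid point at most one slack is at most $2A\eta$;
- (G3) the conclusion of Theorem 1(3) holds;
- (G4) at each grid point at most $k_0+11cn/\sigma$ indices are free.

By Lemma 2 and Theorem 1, the probabilities that these conditions fail on $\mathcal Y$ are at most

$$\frac{16Zn\tau}{\sigma\eta},\qquad\frac{256Zn^2A^2\eta}{\sigma^2},\qquad Z\,2^{J+2-k_0},\qquad Z\,2^{J+1-k_0}.$$

For the last bound we used that at least $k$ indices are free with probability at most $\binom nk(2c/\sigma)^k$, which is at most $2^{-k}$ for $k\ge11cn/\sigma$.

Choose first $\eta=2^{-J}$, and then $\tau$, $k_0$ and $q$, so that each of the four probabilities is at most $\beta/16$ and

$$5A\eta\le\min\{\zeta,c\},\qquad\tau\le A\eta,\qquad2^{1-q}A\le\frac{\tau\delta}{12n^2}.$$

This is possible with $J,k_0,q=O(\Lambda)$, and it gives $\Pr[\mathcal G]\ge1-\beta/2$. The grid is very fine, but the algorithm never enumerates it.

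**The algorithm.** Call $P$ *accepted* at $s$ if the vector $p^P(s)$ has pattern $P$. At the diagonal starting matrix the true pattern is immediate. Each window is then processed as follows.

1. Compute $p^P$ for the current pattern $P$. Fail if $P$ is not accepted at $0$.
2. Find the next grid point $s_{j+1}$ at which $P$ is not accepted, and output $\tilde v=p^P$ up to that point. If there is none, output $p^P$ up to $1$ and pass $P$ to the next window.
3. Let $P'$ be the pattern of $p^P(s_{j+1})$. Fail if it differs from $P$ in more than one index. Otherwise compute $p^{P'}$, which we call a *pivot*. Fail if $P'$ is not accepted at $s_{j+1}$. Else replace $P$ by $P'$ and return to Step 2.

**Correctness.** Suppose that $P$ is accepted at $s$. Then $p^P(s)$ solves (4) exactly for the responses $y'=y+B_P(p^P-v^P)$. Since $\|B_P(s)\|_2\le3n$, we have $\|y'-y\|_2\le\tau\delta/(4n)$. The optimality conditions for $y$ and $y'$ give $\|\alpha'-\alpha\|_2\le\|y'-y\|_2/\delta$. Therefore

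$$\|p^P(s)-v(s)\|_2\le\frac{4n}\delta\,\|y'-y\|_2\le\tau. \tag{8}$$

The pattern used on a step is accepted at the left end of that step. By (8), the truncation bound and the two Lipschitz bounds, the error on the step is at most $3\tau+2A\eta\le\zeta$. So every returned path is correct.

Now assume $\mathcal G$, and let $P_j$ be the true pattern at $s_j$. By (G1) and the truncation bound, $P_j$ is accepted at $s_j$. By (G1) and (8), no other pattern is.

Suppose that $P_{j+1}\ne P_j$. A moving index has slack at most $A\eta$ at $s_j$, so by (G2) there is exactly one such index $i$. Both $v(s_{j+1})$ and $p^{P_j}(s_{j+1})$ are within $2A\eta$ of $v(s_j)$ in every coordinate. By (G2), both keep the statuses of all other indices. In coordinate $i$, all three vectors are within $3A\eta<c$ of the same endpoint, so only two statuses are possible there. Neither $v(s_{j+1})$ nor $p^{P_j}(s_{j+1})$ has pattern $P_j$, so they have the same pattern.

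Thus Step 3 finds $P'=P_{j+1}$. On $\mathcal G$ the algorithm never fails, and it makes exactly $N$ pivots in each window.

**Finding the next pivot.** Step 2 needs the signs of $2n$ polynomials of degree less than $q$ on the grid. For each polynomial, start from its $(q-1)$-st finite difference, which is constant, and work downwards. On a run of grid points where one difference has constant sign, the next lower difference is monotone, so binary search finds its runs of constant sign. Each difference has at most $2q$ maximal runs. Step 2 therefore costs $O(nq^3J)=\tilde O(n)$ operations.

**Performing a pivot.** We do all linear algebra in the ring $\mathbb R[s]/(s^q)$, where one operation costs $O(q^2)$ real operations. Since $\det B_P=\det M_{FF}$ is positive at $s=0$, every $B_P$ is invertible over this ring. Gaussian elimination works with pivot elements that have a nonzero constant term. The computation produces $p^P$ exactly, so truncation errors do not accumulate.

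For two patterns $P$ and $P'$, let $W$ be the set of indices that are free in exactly one of them. Then $B_{P'}=B_PG$, where $G$ equals the identity outside the columns in $W$. For $i\in W$, column $i$ of $G$ is one of the two vectors in

$$C_P(i)=\big(B_P^{-1}Me_i,\ B_P^{-1}e_i\big).$$

The block $G_{WW}$ can be inverted in $O(|W|^3)$ ring operations. After that, applying $G^{-1}$ to a vector costs $O(n(1+|W|))$.

In a pivot on index $i$ we have $|W|\le1$ and

$$b^{P'}=G^{-1}\big(b^P-(a^{P'}_i-a^P_i)\,B_P^{-1}Me_i\big).$$

So a pivot costs $O(n)$ ring operations once $C_P(i)$ is known.

**Supplying the columns.** Write $C(j,i)$ for $C_P(i)$, where $P$ is the algorithm's pattern at $s_j$. A pivot in the step $[s_j,s_{j+1}]$ requests $C(j,i)$. We compute these pairs only on request, and we store all results.

For $j=0$ we factor $M_{FF}$ once. Each request then costs $O(n(1+|F|))$. Together with Step 1, the total at $j=0$ is $O(n^2(1+|F|))$.

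For $0<j<2^J$, let $2^k$ be the largest power of two dividing $j$, and put

$$j^-=j-2^k,\qquad I_j=[s_{j-2^k},\,s_{j+2^k}].$$

Let $W_j$ and $G_j$ describe, as above, the change from the pattern at $s_{j^-}$ to the pattern at $s_j$. On the first request at $j$, we request $C(j^-,i')$ for all $i'\in W_j$ and invert the block of $G_j$. A request for index $i$ is answered recursively by

$$C(j,i)=G_j^{-1}C(j^-,i).$$

Looking up stored columns and earlier patterns adds only factors polynomial in $\Lambda$.

**Running time.** Assume $\mathcal G$. We claim that $C(j,i)$ with $j>0$ is requested only if $i$ moves inside $I_j$. This is clear for a request made by a pivot. Every index in $W_j$ also moves inside $I_j$. Since $I_j\subset I_{j^-}$ whenever $j^->0$, the claim is preserved when requests are passed from $j$ to $j^-$.

We have $|W_j|\le\min\{n,m(I_j)\}$. So the work at $j$, including the inversion, is

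$$O\big(n\,(1+|W_j|)\,m(I_j)\big) \tag{9}$$

ring operations.

The $I_j$ run once through the dyadic intervals of length at least $2\eta$. Fix a length $h$. There are $1/h$ intervals of this length, and their values $m(I)$ sum to at most $N$. By (G3), each of them has

$$1+|W_j|=O\big(k_0+n\min\{1,(\Gamma h)^{2/3}\}\big).$$

By Parts 1 and 2 of Theorem 1, the expectation of $\mathbf 1_{\mathcal G}$ times the sum of (9) over all $j$ is

$$O\Big(nk_0J\cdot\Gamma n^{3/2}+n^3\sum_{h=1,\frac12,\frac14,\dots}\frac{\min\{1,(\Gamma h)^{4/3}\}}h\Big).$$

The terms with $h\ge1/\Gamma$ sum to at most $2\Gamma$. The other terms equal $\Gamma(\Gamma h)^{1/3}$ and sum to $O(\Gamma)$. Hence the expected work per window, restricted to $\mathcal G$, is $\tilde O(\Gamma n^3)$.

Alternatively, (G4) bounds $|F|$ and every $|W_j|$ by $O(D)$, where $D=k_0+cn/\sigma$. The work per window is then $\tilde O(n^2D+nDJN)$. With Theorem 1(2), this gives the second bound in $T$. Both bounds cover the cost $\tilde O(n^2+nN)$ of the Taylor coefficients, Step 2 and the pivots.

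Each window produces $N+1$ pieces. We sum over the windows and apply Markov's inequality to the work and to the number of pieces, each with failure probability $\beta/4$. This proves Theorem 2. □

## 4. Application: Gaussian kernel paths

To apply Theorem 2 we need a short chain for $K_t=(k_t(x_i,x_j))$. The ridge $\delta$ has to be tiny, so it is essential that the number of windows depends on $\delta$ only logarithmically.

**Lemma 3.** *Let $\lambda=\log(8n/\delta)$ and $0<\kappa\le1/(40\max\{4\lambda,\sqrt{d\lambda}\})$. For any points in $\mathbb R^d$ and any $t_0>0$, the function $M(s)=K_{t_0e^{\kappa s}}+\delta I$ is a window.*

*Proof.* Only Condition 2 needs an argument. Let $\omega$ be a standard normal vector in $\mathbb R^d$, and put

$$\psi=\big(e^{\mathrm i\sqrt{2t_0}\,\omega^Tx_j}\big)_{j\le n},\qquad w_z=\exp\Big(-\frac{dz}2+\frac{1-e^{-z}}2\|\omega\|_2^2\Big).$$

For real $z$, the weight $w_z$ is the density of $\mathcal N(0,e^zI)$ relative to $\mathcal N(0,I)$. Hence

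$$K_{t_0e^z}=\mathbb E[w_z\,\psi\psi^*]. \tag{10}$$

Let $X=\|\omega\|_2^2-d$ and $\nu=\min\{\frac14,\sqrt{\lambda/d}\}$. The standard chi-square bound $\mathbb Ee^{\pm\nu X}\le e^{2d\nu^2}$ gives $\mathbb Ee^{\nu|X|}\le2e^{2\lambda}$.

Let $z$ be complex with $|z|\le2\kappa\le\nu/(20\lambda)$. The exponent of $w_z$ equals $\frac d2(1-e^{-z}-z)+\frac12(1-e^{-z})X$, so its modulus is at most

$$\frac{d|z|^2}2+|z||X|\le\frac1{800}+\frac{\nu|X|}{20\lambda}.$$

If $\nu|X|\le4\lambda$, this gives $|w_z-1|\le\frac14$. Otherwise the right side is at most $\nu|X|-3\lambda$. In both cases

$$|w_z-1|\le\tfrac14+e^{\nu|X|-3\lambda}.$$

This bound is integrable, so (10) extends to these complex $z$ by analytic continuation. For $a,b\in\mathbb C^n$, the Cauchy–Schwarz inequality and $\|\psi\|_2^2=n$ give

$$\big|a^*(K_{t_0e^z}-K_{t_0})b\big|\le\tfrac14\sqrt{a^*K_{t_0}a\cdot b^*K_{t_0}b}+2ne^{-\lambda}\|a\|_2\|b\|_2.$$

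Since $2ne^{-\lambda}=\delta/4$, the right side is at most $\frac12|a|_0|b|_0$. This is Condition 2. □

The next lemma supplies the first solution, so no external solver is needed.

**Lemma 4.** *Let $K\succeq0$ have diagonal entries at most $1$. A chain of $O(\log(2n/\delta))$ windows leads from $(1+\delta)I$ to $K+\delta I$.*

*Proof.* Let $M_\gamma=(1-\gamma+\delta)I+\gamma K$. From $\gamma\in[0,1)$ we use $M(s)=M_{\gamma+\kappa s}$ with

$$\kappa=\min\Big\{1-\gamma,\ \frac{1-\gamma+\delta}4,\ \frac{\gamma+1/n}4\Big\}.$$

Every eigenvalue $x$ of $K$ lies in $[0,n]$ and therefore satisfies

$$\frac{|x-1|}{1-\gamma+\delta+\gamma x}\le\max\Big\{\frac1{1-\gamma+\delta},\ \frac1{\gamma+1/n}\Big\}\le\frac1{4\kappa}.$$

So $M(s)$ is a window. Each window ends at $\gamma=1$, or multiplies $1-\gamma+\delta$ by $\frac34$, or multiplies $\gamma+1/n$ by $\frac54$. □

**Theorem 3.** *There is a deterministic algorithm for Problem (1) that, given $\varepsilon>0$, either reports failure or returns a function $\tilde\alpha:[t_{\min},t_{\max}]\to Q$ with duality gap at most $\varepsilon$ at every $t$. This function is the projection onto $Q$ of a piecewise polynomial in $\log t$ of degree $\tilde O(1)$.*

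*For arbitrary points and responses satisfying (N), with probability at least $1-\beta$, the algorithm does not fail, returns $\tilde O(R\Gamma n^{3/2})$ pieces, and uses*

$$O(n^2d)+\tilde O\Big(R\cdot\min\Big\{\Gamma n^3,\ n^2\Big(1+\frac{cn}\sigma\Big)\Big(1+\frac{\sqrt{cnY}}\sigma\Big)\Big\}\Big)$$

*operations.*

*Proof.* Put

$$\delta=\min\Big\{1,\frac\varepsilon{2nc^2}\Big\},\qquad\zeta=\frac\varepsilon{2n\bar Y+6n^2c+2n}.$$

Lemmas 4 and 3 give a chain of $Z=\tilde O(R)$ windows that passes through $K_t+\delta I$ for every $t\in[t_{\min},t_{\max}]$. The pairwise distances cost $O(n^2d)$ operations. After that, each kernel entry is expanded by power series arithmetic in $\operatorname{poly}(q)$ operations. We apply Theorem 2 and return $\tilde\alpha=[\tilde v]$.

It remains to bound the gap (2) of the original problem, which has no ridge. Let $\alpha$ and $r$ be the exact solution and residual for $K_t+\delta I$, and let $\tilde r=y-K_t\tilde\alpha$. Then

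$$\|\tilde\alpha-\alpha\|_\infty\le\zeta,\qquad\|\tilde r-r\|_\infty\le n\zeta+\delta c,\qquad\|r\|_1\le n\bar Y+2n^2c.$$

Optimality gives $L_i(r_i)=\alpha_ir_i$, and the function $x\mapsto L_i(x)-\tilde\alpha_ix$ is $c$-Lipschitz. Therefore

$$g(\tilde\alpha)\le\zeta\|r\|_1+nc\,(n\zeta+\delta c)\le\varepsilon.\qquad\square$$

## 5. Application: Kernelized SVM

Let the points and the labels $z_i\in\{-1,+1\}$ be arbitrary. We consider the support vector machine with margin targets $\rho_i$,

$$\min_{f\in\mathcal H_t}\ \frac12\|f\|^2_{\mathcal H_t}+c\sum_i\max\{0,\ \rho_i-z_if(x_i)\}.$$

This is Problem (1) with $y_i=z_i\rho_i$, where $[l_i,u_i]=[0,c]$ for positive labels and $[l_i,u_i]=[-c,0]$ for negative labels.

If the $\rho_i$ are independent and uniform on $[1-\sigma/2,1+\sigma/2]$ with $\sigma\le1$, then (N) holds with $Y=1$. So Theorem 3 applies with $\Gamma=\sqrt{\sigma+c}/\sigma$. This is a smoothed guarantee for the perturbed machine. For the machine with all $\rho_i=1$, it only implies that the same path is $(\varepsilon+cn\sigma)$-approximate.

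The method also applies to regularization paths, where neither the dimension nor the form of the kernel plays a role.

**Corollary 1.** *Assume (N), and fix any positive semidefinite kernel with $k(x_i,x_i)\le1$. Consider Problem (1) with the losses multiplied by $\gamma\in[\gamma_{\min},1]$, where $\gamma_{\min}>0$. Given the kernel matrix, an $\varepsilon$-approximate path in $\gamma$ can be computed, with probability at least $1-\beta$, in $\tilde O(R\Gamma n^3)$ operations, where now $R=1+\log(1/\gamma_{\min})$.*

*Proof.* The objective equals $\gamma$ times the objective of (1) for the kernel $\gamma k$. It therefore suffices to track the matrices $\gamma K$. For $0<\gamma_0\le1$, the function $\gamma_0(1-s/4)K+\delta I$ is a window. Append $O(R)$ such windows to the chain of Lemma 4, and argue as in Theorem 3. □

## 6. Application: Robust kernel regression

The choice $[l_i,u_i]=[-c/2,c/2]$ gives regression with the absolute loss, and asymmetric intervals give kernel quantile regression. No artificial perturbation is needed here, because (N) describes the noise in the observations. The signal need not be smooth, and the noise may vary from point to point.

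Giesen et al. (2014) observed, for an $\ell_1$-regularized version of this problem, that the mean absolute test error has many local minima in the bandwidth. For Problem (1) we can find the global minimum. Let $f_t^*$ be the exact solution of (1). For validation points $(x'_k,y'_k)$, $1\le k\le n'$, put

$$\operatorname{MAE}(t)=\frac1{n'}\sum_k\big|y'_k-f_t^*(x'_k)\big|.$$

**Corollary 2.** *Assume (N) for the training responses, and let the $n'\le n$ validation points be arbitrary. With the probability and the operation bound of Theorem 3, one can compute $\hat t\in[t_{\min},t_{\max}]$ such that*

$$\operatorname{MAE}(\hat t)\le\min_{t\in[t_{\min},t_{\max}]}\operatorname{MAE}(t)+\varepsilon.$$

*Proof.* We may assume $\varepsilon\le1$. Run the algorithm of Theorem 3 with accuracy $\varepsilon_0=\varepsilon^2/50$.

In a window from Lemma 3, let $V(s)$ be the kernel matrix between the validation points and the training points. We append the validation points as indices whose coefficients are frozen at zero and whose statuses are never tested. That is, we extend $y$ by $y'$, the columns $Me_i$ by $Ve_i$ and the columns $e_i$ by zeros, and we add $n'$ unit columns to $B_P$. All update formulas remain valid, and the vectors at most double in length. The new entries of $b^P$ are the residuals $y'-V\alpha^P$.

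The entries of $V(s)$ have modulus at most $1$ on the disc, since $\operatorname{Re}e^{\kappa s}>0$. Hence the entries of $V\alpha^P$ are bounded by $A$ there. On $[0,1]$ they are therefore $A$-Lipschitz and have truncation error at most $\tau$.

On a step where $P$ is used, acceptance at the left end gives $\|\alpha^P-[p^P]\|_\infty\le3\tau+2A\eta\le\zeta$. So the computed residuals are within $(n+1)\zeta\le\varepsilon_0$ of those of the returned function. They also vary by at most $\varepsilon_0$ within the step. By strong convexity of (1), the returned function is within $\sqrt{2\varepsilon_0}$ of $f_t^*$ in $\mathcal H_t$, and hence pointwise.

Thus the computed validation error at the left end of a step is within $2\varepsilon_0+\sqrt{2\varepsilon_0}\le\varepsilon/2$ of $\operatorname{MAE}(t)$ throughout that step. It suffices to minimize it over these grid points.

On each piece, we find and sort the $O(nq)$ sign changes of the residual polynomials. Between two sign changes the computed error is a single polynomial, which we maintain in a sweep. We minimize it by locating the sign changes of its first difference, as in Step 2. This costs $\tilde O(n)$ operations per piece, the same order as Step 2 itself. □

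## 7. Conclusions

We have shown that independent responses with bounded densities make the Gaussian bandwidth path of Problem (1) computable with only polylogarithmic dependence on the accuracy. For fixed regularization, noise level and bandwidth interval, the whole path costs $\tilde O(\sqrt d\,n^3)$ operations once the distances are known, and so does a globally near-optimal choice of the bandwidth. This holds for every configuration of the points. The reason is that few distinct points change status on a short interval, so the linear algebra done for one breakpoint can be reused for many others.

We do not claim that the cubic exponent or the factor $\sqrt d$ is optimal. Our analysis assumes exact arithmetic, and we have not studied a floating point implementation. It remains open whether similar bounds hold with an unregularized offset, with an $\ell_1$ regularizer, or for classification when only the points are perturbed.
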